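# Identifying the whole range of a computable numbering with additional information

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma characterized two kinds of language identification from positive data by means of computable numberings with discrimination functions. For identification in the limit, the infinite languages of their numbering can themselves be identified by one machine. Their second characterization concerns **TxtUniBex**, where the learner receives an upper bound on the minimal grammar and its final grammar may depend only on the language. It gives no such guarantee, and it does not reach the larger class **TxtBex**, where the final grammar may vary.

We determine how far the second characterization can be improved in these respects. Whatever $n\ge1$ machines **TxtBex**-identify between them is contained in a 1–1 numbering whose whole range splits into $n+1$ classes in **TxtUniBex**, each with a discrimination function. The number $n+1$ is optimal in the worst case. There is a union of $n$ classes in **TxtUniBex** such that, in any numbering containing it, the infinite languages cannot be **TxtBex**-identified by $n$ machines, even with a common non-high oracle. Consequently, prudence restricts both criteria. We also show that their team hierarchies interleave strictly, and that the total recursive functions form a union of two classes standardizable in the limit.

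## 1 Introduction

In Gold's model [9], a machine reads an enumeration of a recursively enumerable language and must eventually settle on a grammar for it. The collections learnable in this way form the class **TxtEx**. Following work of Freivalds and Wiehagen [5] on functions, Jain and Sharma [10] also gave the machine an upper bound on the minimal grammar of the language. This yields the class **TxtBex**. If the final grammar must be the same for all correct bounds and all enumerations, one obtains **TxtUniBex**. The three classes are related by

$$\mathbf{TxtEx}\subset\mathbf{TxtUniBex}\subset\mathbf{TxtBex}.$$

Freivalds, Kinber, and Wiehagen [4] characterized function identification by 1–1 numberings with discrimination functions. Jain and Sharma [13] proved two counterparts for languages. Their Theorem 1 places each collection in **TxtEx** inside an *effectively subdiscrete* numbering. The numbering they construct may contain new languages, but all its infinite languages are still identified by a single machine. Their Theorem 2 places each collection in **TxtUniBex** inside a *weak effectively subdiscrete* numbering. Here nothing is asserted about the new languages, and no corresponding theorem is given for **TxtBex**.

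We ask whether the second theorem can control the whole numbering, and whether it can be extended to **TxtBex**. Each improvement costs one extra machine, and the same extra machine pays for both. For every $n\ge1$ we prove the following.

(a) Every union of $n$ classes in **TxtBex** lies in a 1–1 numbering whose range is a union of $n+1$ classes in **TxtUniBex**. The numbering is weak effectively subdiscrete for each of these classes.

(b) There is a union $\mathcal L$ of $n$ classes in **TxtUniBex** such that, in every numbering containing $\mathcal L$, the infinite languages require $n+1$ machines for **TxtBex**-identification. If $n$ of the machines must cover $\mathcal L$ by themselves, then $2n+1$ are required. Both bounds are attained, and both hold relative to every oracle that is not high.

(c) Some union of $n$ classes in **TxtBex** is not a union of $n$ classes in **TxtUniBex**.

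Statement (b) assumes neither uniqueness of indices nor a discrimination function. The difference between the two theorems of [13] therefore cannot be removed by a better construction.

Apart from [13], the closest earlier results concern prudence, the requirement that a machine conjecture only languages it identifies [17]. Fulk [7] proved that prudence does not restrict **TxtEx**. Kurtz and Royer [16] proved this for behaviorally correct identification, and Jain and Sharma [12] for vacillatory identification. By (b), the analogous statement fails when an upper bound is supplied, and (a) measures the failure exactly. Jain and Stephan [14] showed that each class in **TxtEx** can be learned in a 1–1 numbering of all r.e. languages. The range of such a numbering cannot be covered by finitely many **TxtBex** machines (Lemma 4 below). Our proofs use standardization in the limit, for which see [4, 11] and the more recent study [8].

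Sections 2 and 3 fix notation and collect the tools. Section 4 proves (a), and Section 5 proves (b) and (c).

## 2 Notation

We follow [13, 18]. Thus $N=\{0,1,\ldots\}$, $N_m=\{0,\ldots,m\}$, and $D_s$ is the finite set with canonical index $s$. The symbol $\subset$ denotes proper inclusion, and $\max(\emptyset)=0$. For distinct sets $X,Y$, let $\delta(X,Y)$ be the least element of their symmetric difference. Let $X\oplus Y=\{2x\mid x\in X\}\cup\{2y+1\mid y\in Y\}$.

A *numbering* is a partial recursive function $\psi$ of two arguments. We write $W^\psi_i$ for the domain of $\lambda x.\psi(i,x)$, and call $\mathcal C_\psi=\{W_i^\psi\mid i\in N\}$ the *range* of $\psi$. The numbering is *1–1* if the sets $W_i^\psi$ are pairwise distinct.

Fix an acceptable numbering $\varphi$ and put $W_e=W_e^\varphi$. A *grammar* for $L$ is an $e$ with $W_e=L$, and $\mu(L)$ is the least such $e$. The set $W_{e,s}\subseteq N_s$ is the part of $W_e$ enumerated by stage $s$. The class of all r.e. languages is $\mathcal E$.

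Let $K$ be the halting problem. An oracle $A$ is *high* if $K'\le_T A'$. The set $\mathrm{Fin}=\{x\mid W_x\text{ is finite}\}$ is $\Sigma_2$-complete. For $x\in\mathrm{Fin}$, let $\mathrm{st}(x)$ be the least $s$ with $W_{x,s}=W_x$. The function $\mathrm{st}$ is partial $K$-recursive.

## 3 Preliminaries

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which the numbers that occur are exactly the members of $L$. The set of numbers occurring in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$. A *machine* $\mathbf M$ is a total recursive function taking a number $b$ and a finite sequence $\sigma$ to a grammar $\mathbf M(b,\sigma)$. An *$A$-machine* is such a function that is recursive in $A$.

**Definition 1** [10]

(a) $\mathbf M$ **TxtBex**-*identifies* $L$ if, for each $b\ge\mu(L)$, the outputs of $\mathbf M(b,\cdot)$ on each text for $L$ converge to a grammar for $L$.

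(b) $\mathbf M$ **TxtUniBex**-*identifies* $L$ if, in addition, this grammar is the same for all such bounds and texts.

The same names denote the families of classes identified by a single machine.

**Definition 2** Machines *cover* $\mathcal L$ if each member of $\mathcal L$ is **TxtBex**-identified by at least one of them. A finite team of machines is *prudent* if it covers all the languages its members conjecture. For either criterion $\mathbf I$, let $\mathbf{Team}_n\mathbf I$ consist of the unions of $n$ classes in $\mathbf I$ (compare [19]).

A finite set $D$ is *$a$-consistent* with $L$ if $D\subseteq L$ and $D\cap N_a=L\cap N_a$.

**Definition 3** [13] A numbering $\psi$ is *weak effectively subdiscrete* for $\mathcal L$ if the following hold.

1. $\mathcal L\subseteq\mathcal C_\psi$.
2. Each infinite member of $\mathcal L$ has exactly one $\psi$-index.
3. Each finite member of $\mathcal L$ has finitely many $\psi$-indices.
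4. There is a recursive $d$ such that, for all nonempty $L\in\mathcal L$ and all $b>\mu(L)$:

   4a. for some $\psi$-index $k$ of $L$, some $\langle m,s\rangle\in W_{d(k,b)}$ satisfies $D_s=L\cap N_m$;

   4b. for some $n_L\in L$, there are only finitely many $j$ such that $L\cap N_{n_L}\subseteq W_j^\psi$ and, for some $\langle m,s\rangle\in W_{d(j,b)}$, the set $D_s$ is $\min(m,n_L)$-consistent with $L$.

Theorem 2 of [13] states that such a numbering exists exactly when $\mathcal L\in\mathbf{TxtUniBex}$.

Call $\sigma$ *$b$-stabilizing for $\mathbf M$ on $L$* if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(b,\tau)=\mathbf M(b,\sigma)$ for every extension $\tau$ of $\sigma$ with content in $L$. For a recursive machine, $K$ decides this property from $b$, $\sigma$, and a grammar for $L$. We use the locking sequence lemma in the following form, which also holds for oracle machines.

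**Lemma 1** [2] *Suppose $\mathbf M$ **TxtBex**-identifies $L$ and $b\ge\mu(L)$. Then a $b$-stabilizing sequence for $\mathbf M$ on $L$ exists, and every such sequence $\sigma$ satisfies $W_{\mathbf M(b,\sigma)}=L$.*

**Definition 4** A partial $K$-recursive function $F$ *standardizes $\mathcal L$ in $\psi$* if, for each $L\in\mathcal L$, it maps all grammars for $L$ to one and the same $\psi$-index of $L$.

The connection between standardization and identification goes back to [4, 11]. We include a proof of the version we need.

**Lemma 2** *Suppose $F$ standardizes $\mathcal L$ in $\psi$.*

*(a) Some machine **TxtUniBex**-identifies $\mathcal L$ and conjectures only languages in $\mathcal C_\psi$.*

*(b) If $\psi$ is 1–1, then it is weak effectively subdiscrete for $\mathcal L$.*

PROOF. Let $F_t(e)$ be a total recursive approximation that converges to $F(e)$ whenever the latter is defined. Given a finite set $D$ and a number $t$, the *agreement* of $e$ is the greatest $r\le t$ such that $W_{e,t}$ and $D$ coincide below $r$. Put $H(b,D,t)=F_t(e)$, where $e$ is the least number of greatest agreement among $0,\ldots,b$.

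Fix $L\in\mathcal L$ and $b\ge\mu(L)$, and let $k$ be the value of $F$ on grammars for $L$. Choose $a$ so that every $W_e\ne L$ with $e\le b$ differs from $L$ on $N_a$. Choose $t_0>a$ so that, for $t\ge t_0$ and $e\le b$, we have $W_{e,t}\cap N_a=W_e\cap N_a$, and also $F_t(e)=k$ if $W_e=L$.

If $t\ge t_0$ and $L\cap N_a\subseteq D\subseteq L$, then the correct grammars $e\le b$ have agreement greater than $a$, and the incorrect ones have agreement at most $a$. Hence

$$t\ge t_0\ \text{ and }\ L\cap N_a\subseteq D\subseteq L\quad\Longrightarrow\quad H(b,D,t)=k.\tag{1}$$

For (a), output a fixed recursive translation of the $\psi$-index $H(b,\mathrm{content}(\sigma),|\sigma|)$ into a grammar.

For (b), clauses 1–3 are immediate. Define $d$ by

$$W_{d(j,b)}=\{\langle m,s\rangle\mid m\ge j\ \text{ and }\ H(b,D_s,m)=j\}.$$

Clause 4a follows from (1) on taking $m$ large and $D_s=L\cap N_m$. For 4b, choose $n_L\in L$ with $n_L\ge\max(L\cap N_a)$. Suppose $j\ge\max(n_L,t_0)$ satisfies the condition in 4b, with witness $\langle m,s\rangle$. Since $m\ge j$, the set $D_s$ is $n_L$-consistent with $L$. Then (1) gives $j=k$. ∎

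## 4 A Numbering Identified by $n+1$ Machines

**Theorem 1** *Let $n\ge1$ and $\mathcal L\in\mathbf{Team}_n\mathbf{TxtBex}$. There are a 1–1 numbering $\psi$ and disjoint classes $\mathcal C_0,\ldots,\mathcal C_n$ with the following properties.*

*(a) $\mathcal L\subseteq\mathcal C_\psi=\mathcal C_0\cup\cdots\cup\mathcal C_n$.*

*(b) Each $\mathcal C_c$ is standardizable in $\psi$. Hence $\mathcal C_c\in\mathbf{TxtUniBex}$, and $\psi$ is weak effectively subdiscrete for $\mathcal C_c$.*

*(c) If $n=1$ and $\mathcal L\in\mathbf{TxtUniBex}$, then $\psi$ can be chosen to be weak effectively subdiscrete for $\mathcal L$ as well.*

PROOF. Let $\mathbf M_1,\ldots,\mathbf M_n$ cover $\mathcal L$. Using $K$, we first list distinct languages $X_0,X_1,\ldots$ and give each one of $n+1$ colors. Afterwards we turn the list into a numbering.

Each $X_u$ comes with a class $\mathcal U_u$ of languages that might be mistaken for it. Given a grammar $e$, the standardizer for a color will select the first $u$ of that color for which $W_e$ belongs to $\mathcal U_u$ and agrees with $X_u$ on $N_e$. An entry $u$ can therefore obstruct a later language $L$ only if $L\in\mathcal U_u$ and $\delta(L,X_u)>\mu(L)$. We arrange that at most $n$ entries obstruct a member of $\mathcal L$ that has not been listed. As in greedy graph coloring, a color then remains free.

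A *proposal* is a tuple $(i,\ell,\sigma,m,c)$ with $1\le i\le n$, $m\ge\ell$, and $0\le c\le n$. Its *color* is $c$, its grammar is $g=\mathbf M_i(\ell,\sigma)$, and its language is $X=W_g$. Fix an effective coding of proposals. The data of the proposal accepted at step $u$ carry the subscript $u$.

**Definition of the list, step $w$**

1. Search for the least proposal satisfying the following conditions.

   (A1) $\sigma$ is $\ell$-stabilizing for $\mathbf M_i$ on $X$.

   Further, for every $u<w$ with $X\in\mathcal U_u$:

   (A2) $\ell>\ell_u$ and $X\cap N_\ell\ne X_u\cap N_\ell$;

   (A3) if $i=i_u$, then $W_e\cap N_m\ne X\cap N_m$ for all $e\le\ell_u$;

   (A4) if $c=c_u$, then $W_e\cap N_m\ne X\cap N_m$ for all $e<\delta(X,X_u)$.

   Accept this proposal. If none exists, the search runs forever and the list is finite.

2. Let $\mathcal U_w$ consist of the r.e. languages $Y$ such that

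   (U1) $\sigma_w$ is $\ell_w$-stabilizing for $\mathbf M_{i_w}$ on $Y$;

   (U2) $Y\cap N_{m_w}=X_w\cap N_{m_w}$;

   (U3) for each $u<w$, if $Y\in\mathcal U_u$, then $X_w\in\mathcal U_u$.

**End of definition of the list**

In the situation of (c), take $\mathbf M_1$ to **TxtUniBex**-identify $\mathcal L$, and add to (A1) the requirement $g\le\ell$.

By induction on $w$, the oracle $K$ uniformly decides whether a proposal satisfies (A1)–(A4), and whether $W_e\in\mathcal U_w$. So the list is partial $K$-recursive. By (A1) we have $X_w\in\mathcal U_w$. By (A2), the listed languages are therefore pairwise distinct.

**Claim 1** *Suppose $u<v$ and $Y\in\mathcal U_u\cap\mathcal U_v$. Then $\ell_u<\ell_v$, and $Y$ differs from $X_u$ on $N_{\ell_v}$. If also $i_u=i_v$, then $\mu(Y)>\ell_u$.*

PROOF. By (U3), $X_v\in\mathcal U_u$, so (A2) and (A3) were applied to $u$ at step $v$. By (U2), $Y$ agrees with $X_v$ on $N_{m_v}\supseteq N_{\ell_v}$. The differences required by (A2) and (A3) thus hold with $Y$ in place of $X_v$. □

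**Claim 2** *Every member of $\mathcal L$ is listed.*

PROOF. Suppose $\mathbf M_i$ identifies $L\in\mathcal L$ and $L$ is not listed. Let $I=\{u\mid L\in\mathcal U_u\}$. Call $u\in I$ *small* if $\ell_u<\mu(L)$, and *large* otherwise.

If $u$ is large, then $i_u\ne i$, since otherwise (U1) and Lemma 1 give $X_u=L$. By Claim 1, distinct large members of $I$ have distinct values $i_u$. So there are at most $n-1$ large members.

The numbers $\ell_u$ increase strictly along $I$, so there are only finitely many small members. If $v$ is the last of them, every other small $u$ satisfies

$$\delta(L,X_u)\le\ell_v<\mu(L).$$

Hence $I$ is finite, and at most $n$ of its members satisfy $\delta(L,X_u)>\mu(L)$. Choose a color $c$ used by none of those members.

Choose $\ell$ greater than $\mu(L)$ and than all $\ell_u$ and $\delta(L,X_u)$ with $u\in I$. In the situation of (c), also make $\ell$ exceed the final grammar of $\mathbf M_1$ on $L$. Let $\sigma$ be $\ell$-stabilizing for $\mathbf M_i$ on $L$. Choose $m\ge\ell$ so that each $W_e$ with $e<\mu(L)$ differs from $L$ on $N_m$.

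The proposal $(i,\ell,\sigma,m,c)$ has language $L$, and at every step it satisfies (A1) and (A2). It satisfies (A3) because each $u\in I$ with $i_u=i$ is small. It satisfies (A4) because each $u\in I$ of color $c$ has $\delta(L,X_u)\le\mu(L)$. Thus every step terminates and accepts a proposal whose code is at most the code of this one. This is impossible, since the accepted proposals are distinct. □

**Claim 3** *For each color $c$, a partial $K$-recursive function maps every grammar for $X_w$ to $w$, whenever $c_w=c$.*

PROOF. On input $e$, search for the least $u$ such that

$$c_u=c,\qquad W_e\in\mathcal U_u,\qquad W_e\cap N_e=X_u\cap N_e.$$

Suppose $W_e=X_w$ and $c_w=c$. Then $w$ passes these tests. If $u<w$ passes the first two, (A4) at step $w$ gives $e\ge\delta(X_w,X_u)$. So $u$ fails the third. □

We now remove the oracle from the list. Mistaken indices are diverted to initial segments of $N$, as in Friedberg's construction [6, 15] and in Fulk's proof of prudence [7].

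Let $\mathrm{INIT}=\{\{x\mid x<k\}\mid k\in N\}$. A set has a *gap* if it omits some number and contains a greater one. The sets without a gap are $N$ and the members of INIT.

The set $G=\{g_u\mid X_u\text{ has a gap}\}$ is r.e. in $K$. Choose a recursive $q$ with $g\in G\iff q(g)\in\mathrm{Fin}$. Call $\langle g,t\rangle$ *true* if $q(g)\in\mathrm{Fin}$ and $t=\mathrm{st}(q(g))$, and *false* otherwise. A pair is false exactly when $W_{q(g)}$ grows after stage $t$, or when $t>0$ and $W_{q(g),t}=W_{q(g),t-1}$. So we can enumerate the false pairs without repetition, at most one at each stage.

**Definition of $\psi$, stage $s$**

1. For each $p=\langle g,t\rangle\le s$ not yet found to be false, enumerate $W_{g,s}$ into $W^\psi_{2p}$.
2. If $p$ is found to be false at this stage, choose an unassigned member of INIT containing the current $W^\psi_{2p}$. Assign it to $2p$, and extend $W^\psi_{2p}$ to this set.
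3. Assign the smallest unassigned member of INIT to $2s+1$, and make $W^\psi_{2s+1}$ equal to it.

If $N$ is one of the $X_u$, shift all indices up by one and use index $0$ for $N$.

**End of definition of $\psi$**

**Claim 4** *The numbering $\psi$ is 1–1, and its range consists of INIT and the listed languages. Using $K$, one can compute the $\psi$-index of $X_u$ from $u$.*

PROOF. Each member of INIT is assigned exactly once. The true pairs contribute each listed language with a gap exactly once. This proves the first assertion.

There is at most one $u$ with $X_u=N$, and we treat it as a fixed exception. For any other $u$, use $K$ to search simultaneously for a gap in $X_u$ and for a $k$ with $X_u=\{x\mid x<k\}$. In the first case, find the true pair $\langle g_u,t\rangle$. In the second, run the construction until that initial segment is assigned. □

There are at least two colors, so some color $c_*$ is not given to $N$. Put

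$$\mathcal C_{c_*}=\{X_u\mid c_u=c_*\}\cup\mathrm{INIT},\qquad \mathcal C_c=\{X_u\mid c_u=c\}-\mathrm{INIT}\quad(c\ne c_*).$$

Claims 2 and 4 give (a). Claims 3 and 4 standardize $\mathcal C_c$ in $\psi$ for $c\ne c_*$. Given a grammar for a member of $\mathcal C_{c_*}$, search as in Claim 4 for a gap or for equality with a member of INIT. One search succeeds because $N\notin\mathcal C_{c_*}$. If a gap is found, apply Claims 3 and 4. Otherwise look up the index of the initial segment. With Lemma 2, this gives (b).

For (c), let $L=X_u\in\mathcal L$. The added requirement gives $\ell_u\ge g_u\ge\mu(L)$, so $g_u$ is the unique final grammar of $\mathbf M_1$ on $L$. Given any grammar $e$ for $L$, the oracle $K$ finds an $e$-stabilizing sequence for $\mathbf M_1$ on $L$. From it, $K$ obtains $g_u$, then $u$, and then the $\psi$-index of $L$. Lemma 2(b) applies.

This proves Theorem 1. ∎

**Corollary 1** *The total recursive functions are the union of two classes, each having a partial $K$-recursive function that sends all programs for any one of its members to a single program for that member.*

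PROOF. The graphs of the total recursive functions form a class in **TxtBex**, by the amalgamation argument of [5]. Given $b$, discard each $e\le b$ for which $W_e$ is seen to contain a pair contradicting the data, and conjecture the union of the remaining $W_e$. Now apply Theorem 1(b) with $n=1$, translating effectively between programs and grammars for graphs. ∎

## 5 Lower Bounds

Section 5.1 describes a family of languages that defeats $n$ machines. Section 5.2 constructs a class that forces such a family into every numbering containing it. Section 5.3 separates the two team hierarchies.

### 5.1 Fans

**Definition 5** Let $B$ be recursive, and let $P,Q\subseteq B$ be infinite and recursive. The corresponding *$n$-fan with top $B$* consists of $B$ and all sets
$$B-\{h_1,\ldots,h_j\},\qquad 1\le j\le n,\quad h_1<\cdots<h_j,\quad h_1\in P,\quad h_2,\ldots,h_j\in Q.$$

Languages with boundedly many omissions are a familiar obstacle to learners with several guesses; see, for example, [3]. Here the languages used in the diagonalization must also have grammars below the bound given to the machines. For this purpose we describe their omissions indirectly.

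Fix $B,P,Q$. A *code* is a sequence $z=((x_1,\varepsilon_1),\ldots,(x_j,\varepsilon_j))$ with each $\varepsilon_k\in\{0,1,2\}$. Its prefix of length $k$ is $z[k]$. It is *valid* if every $x_k$ is in Fin.

For a valid code, let $h_1$ be the $(\varepsilon_1+1)$-th element of $P$ above $\mathrm{st}(x_1)$. For $k>1$, let $h_k$ be the $(\varepsilon_k+1)$-th element of $Q$ above both $\mathrm{st}(x_k)$ and $h_{k-1}$. Put $B_z=B-\{h_1,\ldots,h_j\}$. For $j\ge1$, say that $z$ *avoids* a set $S$ if $S$ and $B_z$ differ on $N_{h_j}$.

**Lemma 3** *(a) There is a recursive $p$ with $W_{p(z)}=B_z$ for every valid $z$.*

*In (b) and (c), let $z$ be valid, let $x\in\mathrm{Fin}$, and let $z_\varepsilon$ be $z$ followed by $(x,\varepsilon)$.*

*(b) Every set is avoided by at least two of $z_0,z_1,z_2$.*

*(c) Suppose $\sigma$ is $b$-stabilizing for $\mathbf M$ on $B_z$, that $\max(\mathrm{content}(\sigma))\le\mathrm{st}(x)$, and that $z_\varepsilon$ avoids $W_{\mathbf M(b,\sigma)}$. Then, for every valid $z'$ with prefix $z_\varepsilon$, the sequence $\sigma$ is $b$-stabilizing for $\mathbf M$ on $B_{z'}$, and $W_{\mathbf M(b,\sigma)}\ne B_{z'}$.*

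PROOF. (a) At stage $s$, approximate $\mathrm{st}(x_k)$ by the least $r$ with $W_{x_k,r}=W_{x_k,s}$. Compute the resulting values $h_k$, and enumerate $B\cap N_s$ with these values left out. An approximation to $\mathrm{st}(x_k)$ that changes at stage $s$ becomes $s$. So a value $h_k$ that changes at stage $s$ becomes greater than $s$, and has not been enumerated. For valid $z$ all values settle, and exactly $B_z$ is enumerated.

(b) Suppose $\varepsilon<\varepsilon'$. The last number omitted by $z_\varepsilon$ belongs to $B_{z_{\varepsilon'}}$ and is below the last number omitted by $z_{\varepsilon'}$. No set agrees with both languages at that point.

(c) All numbers omitted after $z$ exceed $\mathrm{st}(x)$. Thus $\mathrm{content}(\sigma)\subseteq B_{z'}\subseteq B_z$, which gives the first assertion. Also, $B_{z'}$ agrees with $B_{z_\varepsilon}$ up to the last number omitted by $z_\varepsilon$, which gives the second. ∎

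The induction in the next proof is in the spirit of the nonspeedup theorem [1].

**Lemma 4** *If $A$ is not high, then no $n$ $A$-machines cover an $n$-fan.*

PROOF. Suppose $\mathbf M_1,\ldots,\mathbf M_n$ do. A *record of length $j$* consists of a valid code $z$ of length $j$, a number $b$, distinct machine numbers $i_1,\ldots,i_j$, and sequences $\sigma_1,\ldots,\sigma_j$ such that, for each $k$:

- $\sigma_k$ is $b$-stabilizing for $\mathbf M_{i_k}$ on $B_{z[k-1]}$;
- $\max(\mathrm{content}(\sigma_k))\le\mathrm{st}(x_k)$;
- $z[k]$ avoids $W_{\mathbf M_{i_k}(b,\sigma_k)}$.

The set of records is r.e. in $A'$. If a record has $b\ge p(z)$, then by Lemmas 1 and 3(c), none of its machines identifies $B_z$.

We show by induction on $j\le n$ that, *for every recursive function $r$ on codes, there is a record of length $j$ with $b\ge r(z)$.* This is trivial for $j=0$.

Assume it for some $j<n$, and let $r$ be given. For each $x$, let $r_x(z)$ be the maximum of $p(z)$ and the three values of $r$ on $z$ followed by $(x,\varepsilon)$. Using $A'$, search for

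- a record of length $j$ with $b\ge r_x(z)$, together with
- a machine not occurring in it and a $b$-stabilizing sequence $\sigma$ for that machine on $B_z$.

Such a record exists by the induction hypothesis. Some machine identifies its language $B_z$. This machine does not occur in the record, and Lemma 1 supplies $\sigma$. So the search always ends, and $f(x)=\max(\mathrm{content}(\sigma))$ defines a total $A'$-recursive function.

If $\mathrm{st}(x)<f(x)$ held for every $x\in\mathrm{Fin}$, we would have

$$x\in\mathrm{Fin}\iff W_x=W_{x,f(x)}.$$

The right side is decidable in $A'$, so $A$ would be high. Hence some $x\in\mathrm{Fin}$ has $\mathrm{st}(x)\ge f(x)$. Take the record, machine, and sequence found for this $x$. By Lemma 3(b), choose $\varepsilon$ so that $z$ followed by $(x,\varepsilon)$ avoids the language conjectured by the new machine on $\sigma$. This yields the required record of length $j+1$.

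Finally take $j=n$ and $r=p$. None of the $n$ machines identifies the resulting $B_z$, a contradiction. ∎

### 5.2 A Class That Forces Extra Languages

**Theorem 2** *For each $n\ge1$ there is a class $\mathcal L\in\mathbf{Team}_n\mathbf{TxtUniBex}$ of cofinite languages with the following property. Let $\psi$ be any numbering with $\mathcal L\subseteq\mathcal C_\psi$, let $A$ be an oracle that is not high, and suppose that $k$ $A$-machines cover the infinite members of $\mathcal C_\psi$. Then:*

*(a) $k\ge n+1$;*

*(b) if some $n$ of these machines cover $\mathcal L$, then $k\ge2n+1$.*

PROOF. We put certain languages $B$ into $\mathcal L$ exactly when a designated numbering omits them. If that numbering contains $\mathcal L$, it must therefore give $B$ an index $y$. This index releases a fan below $B$. To keep $\mathcal L$ identifiable, the languages released by $y$ are required to have minimal grammar at least $y$. A learner with an upper bound then has only finitely many $y$ to consider.

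Let $\psi^e(y,x)=\varphi_e(\langle y,x\rangle)$. Every numbering is some $\psi^e$. Write $V^e_y=W_y^{\psi^e}$, and let $V^e_{y,s}$ be its enumeration up to stage $s$. Fix a recursive bijection

$$h\longmapsto(y(h),\kappa(h),t(h))$$

from $N$ onto $N\times\{0,1,2\}\times N$.

Let $X\ne N$ be cofinite. Its *holes* are the numbers $h_0<\cdots<h_l$ that it omits. We use the following terms.

- The *target* of $X$ is $h_0$.
- The *markers* of $X$ are $h_0$ and the other holes $h$ with $\kappa(h)\ne0$.
- If $h_q$ is the last marker, the *rank* of $X$ is $l-q+1$. When $q\ge1$, the *base* of $X$ is $N-\{h_0,\ldots,h_{q-1}\}$.
- $X$ is *closed* if $\kappa(h_r)=2$ for some $r\ge1$.

A number $h$ is *available* for a cofinite set $B$ with target $e$ if

$$(\exists s\ge t(h))\ \big[V^e_{y(h),s}\cap N_{t(h)}=B\cap N_{t(h)}\big].$$

This condition is r.e. in $h$ and the list of holes of $B$. If $V^e_y=B$, all $h$ with $y(h)=y$ are available. If $V^e_y\ne B$, then $V^e_{y,s}$ differs from $B$ at one fixed point for all large $s$, so only finitely many such $h$ are available.

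**Definition of $\mathcal L$**

Call $X$ *eligible* if $q=0$, or if $q\ge1$ and all of the following hold.

1. The base of $X$ is not closed.
2. The marker $h_q$ is available for the base of $X$.
3. $\mu(X)\ge\max(h_{q-1},y(h_q))$.

Let $\mathcal L_j$ consist of the eligible $X$ of rank $j$ such that $X$ is closed or $X\notin\mathcal C_{\psi^e}$, where $e$ is the target of $X$. Put $\mathcal L=\mathcal L_1\cup\cdots\cup\mathcal L_n$.

**End of definition of $\mathcal L$**

**Claim 5** *Each $\mathcal L_j$ is in **TxtUniBex**.*

PROOF. Given a grammar $i$, search for an $m\ge i$ such that the set $Y=W_i\cup\{x\mid x>m\}$ satisfies:

(i) $Y\ne N$ and $Y$ has rank $j$;

(ii) $Y$ is closed, or no $h>m$ with $y(h)\le i$ is available for $Y$.

Output the canonical index of $N-Y$. The oracle $K$ can find the holes of $Y$ and decide both tests.

Suppose $X=W_i\in\mathcal L_j$. For large $m$ we have $Y=X$. If $X$ is not closed, it has no index in the numbering named by its target. Then only finitely many $h$ with $y(h)\le i$ are available for $X$. So the search ends.

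Suppose it ends with $Y\ne X$. The holes of $Y$ form a nonempty proper initial part of the holes of $X$. Let $h_q$ be the last marker of $X$. If $h_q\le m$, then $Y$ has rank less than $j$, contrary to (i). Hence $h_q>m$ and $q\ge1$. Since

$$h_{q-1}\le\mu(X)\le i\le m,$$

the set $Y$ is the base of $X$. By eligibility, $Y$ is not closed, $h_q$ is available for $Y$, and $y(h_q)\le\mu(X)\le i$. This contradicts (ii).

The procedure therefore standardizes $\mathcal L_j$ in the numbering whose $s$-th language is $N-D_s$. Apply Lemma 2(a). □

Now fix $\psi=\psi^e$ with $\mathcal L\subseteq\mathcal C_\psi$. Then

$$\text{every eligible }X\text{ with target }e\text{ and rank at most }n\text{ belongs to }\mathcal C_\psi.\tag{2}$$

Indeed, such an $X$ outside $\mathcal C_\psi$ would belong to $\mathcal L$ by definition. In particular, $N-\{e\}\in\mathcal C_\psi$, and this set is not closed.

**Claim 6** *Let $B\in\mathcal C_\psi$ be cofinite, have target $e$, and not be closed. Then $B$ is the top of*

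*(a) an $n$-fan whose members all lie in $\mathcal C_\psi$, have target $e$, and are not closed;*

*(b) an $n$-fan whose members other than $B$ all lie in $\mathcal L$.*

PROOF. Let $y$ be a $\psi$-index of $B$, and let $a$ be the maximum of $y$ and the holes of $B$. Choose $r>a$ so that each $W_i\ne B$ with $i<a$ differs from $B$ on $N_r$. For $\kappa\in\{1,2\}$, take the fan given by $B$ and

$$P=\{h>r\mid y(h)=y,\ \kappa(h)=\kappa\},\qquad Q=\{h>r\mid\kappa(h)=0\}.$$

Let $X\ne B$ belong to this fan. It has target $e$, base $B$, and rank at most $n$. Its last marker lies in $P$, and is available for $B$ because $V^e_y=B$. Since $X$ agrees with $B$ on $N_r$, we have $\mu(X)\ge a$. So $X$ is eligible.

If $\kappa=1$, then $X$ is not closed, and it lies in $\mathcal C_\psi$ by (2). If $\kappa=2$, then $X$ is closed, and so it lies in $\mathcal L$. □

Let $\mathcal F\subseteq\mathcal C_\psi$ be the fan given by Claim 6(a) for $B=N-\{e\}$. Its members are infinite, so Lemma 4 gives $k\ge n+1$.

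Suppose next that $n$ of the machines cover $\mathcal L$. If one of them identified some $B\in\mathcal F$, these $n$ machines would cover the fan given by Claim 6(b) for that $B$, contrary to Lemma 4. So the other $k-n$ machines cover $\mathcal F$. Another application of Lemma 4 gives $k-n\ge n+1$.

This proves Theorem 2. ∎

*Remark.* Theorem 1 attains bound (a) with recursive machines. Adding $n$ machines that cover $\mathcal L$ attains bound (b). The condition on $A$ is also exact. If $A$ is high, the $K'$-recursive function $e\mapsto\mu(W_e)$ has an $A$-recursive approximation. The proof of Lemma 2(a) then gives a single $A$-machine that **TxtUniBex**-identifies all of $\mathcal E$.

**Corollary 2** *Let $n\ge1$. Every class in $\mathbf{Team}_n\mathbf{TxtBex}$ is **TxtUniBex**-identified by a prudent team of $n+1$ machines. Some class in $\mathbf{Team}_n\mathbf{TxtUniBex}$ is covered by no prudent team of $n$ machines.*

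PROOF. The machines obtained from Theorem 1 and Lemma 2(a) conjecture only languages in $\mathcal C_\psi$, and between them they **TxtUniBex**-identify all of these. Conversely, the conjectures of a prudent team can be listed as a numbering whose range the team covers. Theorem 2(a) applies to this numbering. ∎

### 5.3 The Team Hierarchies

The extra machine in Theorem 1 is needed even if no numbering is asked for.

**Theorem 3** *For every $n\ge1$,*
$$\mathbf{Team}_n\mathbf{TxtUniBex}\subset\mathbf{Team}_n\mathbf{TxtBex}\subset\mathbf{Team}_{n+1}\mathbf{TxtUniBex}.$$

PROOF. The inclusions follow from the definitions and Theorem 1. The sets with exactly $j$ holes form a class in **TxtUniBex**: conjecture a canonical grammar for the complement of the $j$ least numbers not yet seen. The sets with at most $n$ holes form an $n$-fan, so Lemma 4 shows that the second inclusion is proper.

For the first inclusion, we use the result of [10] that there is a class $\mathcal B\in\mathbf{TxtBex}-\mathbf{TxtUniBex}$. This settles $n=1$. For $n\ge2$, let

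$$\mathcal L=\{X\oplus L\mid L\in\mathcal B\text{ and }X\text{ has at most }n-1\text{ holes}\}.$$

A bound on $\mu(X\oplus L)$ effectively yields a bound on $\mu(L)$. When the number of holes is fixed, a machine can therefore identify the two halves separately. Hence $\mathcal L\in\mathbf{Team}_n\mathbf{TxtBex}$.

Suppose that each member of $\mathcal L$ is **TxtUniBex**-identified by one of $\mathbf M_1,\ldots,\mathbf M_n$. We will standardize $\mathcal B$.

**Claim 7** *There is a recursive function $\beta$ such that, whenever $W_e\in\mathcal B$, at most one of the machines has a $\beta(e)$-stabilizing sequence on $N\oplus W_e$.*

PROOF. Use the codes of Section 5.1 with $B=P=Q=N$. For an oracle program $a$ and an input $k$, let $\xi(a,k)$ be a grammar enumerating all values of the standard recursive approximation to $\varphi_a^K(k)$. The function $\xi$ is recursive. If $\varphi_a^K(k)=v$, the enumerated set is finite and contains $v$. Thus $\xi(a,k)\in\mathrm{Fin}$ and $\mathrm{st}(\xi(a,k))\ge v$.

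By the recursion theorem with parameters, we can compute from $e$ an oracle program $a$ that behaves as follows. It sets $x_k=\xi(a,k)$ for $1\le k\le n-1$. It computes a grammar for $W_{p(z)}\oplus W_e$ for each of the finitely many codes

$$z=((x_1,\varepsilon_1),\ldots,(x_j,\varepsilon_j)),\qquad 0\le j\le n-1,$$

and lets $b$ be the largest of these grammars. This much needs no oracle, and we put $\beta(e)=b$. Starting from the empty code $z$, the program then uses $K$ to perform the following rounds $k=1,\ldots,n-1$.

1. Search for unused machines with $b$-stabilizing sequences on $B_z\oplus W_e$: two distinct machines if $k=1$, and one otherwise. Mark them as used. Let $v_k$ be the largest number occurring in the sequences found, or $0$ if there is none. If the input of the program is $k$, output $v_k$ and halt.
2. Compute $\mathrm{st}(x_k)$. Extend $z$ by a pair $(x_k,\varepsilon_k)$ so that it avoids $\{x\mid 2x\in W_g\}$ for each conjecture $g$ made by these machines on their sequences.

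If step 1 of round $k$ succeeds, then $\varphi_a^K(k)=v_k$, so $x_k\in\mathrm{Fin}$ and $\mathrm{st}(x_k)\ge v_k$. Step 2 can then be completed by Lemma 3(b), since there are at most two sets to avoid. As in Lemma 3(c), each sequence found remains $b$-stabilizing on every later language $B_z\oplus W_e$, and its conjecture is wrong for that language. Since $b$ bounds the minimal grammars of these languages, a used machine identifies none of them.

Suppose $W_e\in\mathcal B$ and the first round succeeds. At each later round the current language belongs to $\mathcal L$, so an unused machine identifies it, and that round succeeds as well. After round $n-1$, all $n$ machines are used, and none identifies the final language $B_z\oplus W_e\in\mathcal L$. This is a contradiction. So the first round does not succeed. □

Let $W_e\in\mathcal B$. Some machine **TxtUniBex**-identifies $N\oplus W_e$, and $\beta(e)\ge\mu(N\oplus W_e)$. By Lemma 1 and Claim 7, it is the only machine with a $\beta(e)$-stabilizing sequence on this language. Using $K$, we can find this machine and its conjecture on such a sequence. That conjecture is a grammar for $N\oplus W_e$ depending only on the set $W_e$. Projecting it to a grammar for the right half standardizes $\mathcal B$ in $\varphi$. Lemma 2(a) now gives $\mathcal B\in\mathbf{TxtUniBex}$, a contradiction.

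This proves Theorem 3. ∎

## 6 Summary

The characterization of **TxtUniBex** in [13] cannot be strengthened so that one machine always identifies the infinite languages of the numbering. It can be strengthened so that the numbering is 1–1 and two machines identify its whole range. Two machines also suffice when the original class is only in **TxtBex**. For teams of $n$ machines, under either criterion, the exact worst-case number is $n+1$. The chain of classes in [13] extends to

$$\mathbf{TxtEx}\subset\mathbf{TxtUniBex}\subset\mathbf{TxtBex}\subset\mathbf{Team}_2\mathbf{TxtUniBex}\subset\mathbf{Team}_2\mathbf{TxtBex}\subset\cdots\subset2^{\mathcal E}.$$
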